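\documentclass[10pt,a4paper]{article}

\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openquestion}{Open question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mdet}{m^*_{\mathrm{det}}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{The cost of derandomizing the computation of barycenters\\ in non-positively curved spaces}
\author{Claude}
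\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric space of non-positive curvature, the barycenter of $n$ points can be approximated from distances and points on geodesics alone. Brunel and Serres showed that random sampling reaches accuracy $\varepsilon$, relative to the diameter of the data, with probability $1-\delta$ after $O(\varepsilon^{-2}\log(2/\delta))$ such queries. They contrasted this with the deterministic bound $O(n/\varepsilon^2)$ of Lim and P\'alfia. We determine the cost of giving up randomness when $n$ is large: for small $\varepsilon$ and $n\geq\varepsilon^{-6}$, the deterministic query complexity, in the worst case over all such spaces, is of order $n/\varepsilon$. The lower bound holds for all $n\geq32$, and it also applies to randomized algorithms with $\delta\leq e^{-n/\varepsilon}$. The upper bound comes from a deterministic algorithm that makes $O(n/\varepsilon+n^{5/6}/\varepsilon^2)$ queries, for every $n$. It needs no bound on the dimension and no lower bound on the curvature, and it never extends a geodesic. Its speed comes from the order in which it visits the points.
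\end{abstract}

\section{Introduction}

Averaging $n$ vectors takes one pass over them, and the result is exact. For data in a curved space, such as covariance matrices or phylogenetic trees, the average is defined by an optimization problem and usually has to be approximated. Concentration inequalities show that a small random sample is enough for this purpose, at the price of a probability of failure. In this work, we ask how much more work is needed when failure is not allowed, or is allowed only with an extremely small probability.

A complete metric space $(M,d)$ is non-positively curved (NPC) if any two points $x,y$ are joined by a constant speed geodesic $\gamma_{x,y}:[0,1]\to M$ such that
\begin{equation}\label{eq:npc}
d(z,\gamma_{x,y}(t))^2\leq(1-t)\,d(z,x)^2+t\,d(z,y)^2-t(1-t)\,d(x,y)^2
\end{equation}
for all $z\in M$ and $t\in[0,1]$. Geodesics are then unique. These spaces, also called Hadamard or complete CAT(0) spaces, include Hilbert spaces, Cartan--Hadamard manifolds and metric trees \cite{BH,Sturm}. The barycenter $b^*$ of $x_1,\ldots,x_n\in M$ is the unique minimizer of $\frac1n\sum_i d(\cdot,x_i)^2$. We write $\sigma^2$ for the minimum and $D$ for the diameter of $\{x_1,\ldots,x_n\}$, so that $\sigma\leq D$.

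An algorithm meant for all NPC spaces has access to distances and geodesics, and we model it as follows. Initially, it holds labels for $x_1,\ldots,x_n$. A \emph{query} consists of two labelled points $x,y$ and a number $t\in[0,1]$. The answer is the number $d(x,y)$ together with a new label for $\gamma_{x,y}(t)$. Queries may be chosen adaptively, all other computations are free, and the output is a labelled point. Let $m^*(n,\varepsilon,\delta)$ be the smallest $m$ with the following property: some randomized algorithm never makes more than $m$ queries and, for every NPC space and every $n$ points in it, outputs a point within distance $\varepsilon D$ of $b^*$ with probability at least $1-\delta$. Let $\mdet(n,\varepsilon)$ be the corresponding number for deterministic algorithms. Clearly, $m^*(n,\varepsilon,\delta)\leq\mdet(n,\varepsilon)$ for all $\delta\geq0$.

The basic algorithm in this model is the inductive barycenter, which moves the current point toward the $k$-th point of a sequence by a fraction $1/k$ of the way. Sturm \cite[Theorem 4.7]{Sturm} bounded its mean squared error for an i.i.d.\ sequence. Brunel and Serres \cite[Corollary 3.6]{BS23} proved a concentration inequality for it and deduced that
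\begin{equation}\label{eq:BS}
m^*(n,\varepsilon,\delta)\lesssim\frac{\max(1,\log(1/\delta))}{\varepsilon^2}.
\end{equation}
For fixed small $\varepsilon$ and $\delta$ and for $n$ large enough, this is sharp already on the real line \cite{CEG}. The statistical results of \cite{BS23} have since been extended and refined in \cite{BS25,BBS}. On the deterministic side, visiting the points cyclically also leads to the barycenter. This is the ``no dice'' theorem of Holbrook \cite{Holbrook} for positive definite matrices and of Lim and P\'alfia \cite{LP} for NPC spaces; see \cite{Bacak,OP,GLLN} for related splitting methods. As recorded in \cite{BS23}, the estimate of \cite[Theorem 3.4]{LP} amounts to $\mdet(n,\varepsilon)\lesssim n/\varepsilon^2$, which is larger than \eqref{eq:BS} by a factor $n$ when $\delta$ is constant. We know of no better deterministic bound valid in all NPC spaces. Riemannian gradient descent converges linearly, but at a rate that depends on a lower curvature bound \cite{ZS}. In Euclidean spaces, Woodworth and Srebro \cite{WS} determined the complexity of minimizing a general finite sum of non-smooth convex functions. Their optimal algorithm uses momentum, which is not available here because geodesics cannot be extended. Even on manifolds, where they can, negative curvature obstructs the acceleration of first order methods \cite{HM,CB}.

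We prove that, for $n\geq32$ and $\varepsilon$ below a universal constant,
\[
\frac n\varepsilon\ \lesssim\ \mdet(n,\varepsilon)\ \lesssim\ \frac n\varepsilon+\frac{n^{5/6}}{\varepsilon^2}.
\]
The two sides match when $n\geq\varepsilon^{-6}$. Large $n$ is also the regime in which \eqref{eq:BS} is most useful. Thus, on a large data set, a deterministic guarantee costs about $1/\varepsilon$ passes over the data, compared with one pass in a Hilbert space and $1/\varepsilon^2$ passes in the previous bound. The lower bound is the case $\delta=0$ of the inequality
\[
m^*(n,\varepsilon,\delta)\gtrsim\min\left\{\frac n\varepsilon,\ \left(\frac{n^2\log(1/\delta)}{\varepsilon^2}\right)^{1/3}\right\},
\]
which we prove under the additional condition $\log(1/\delta)\geq\max(n,1/\varepsilon)$. These are worst-case statements over all NPC spaces. The spaces in the lower bound depend on $n$ and $\varepsilon$, and they are not manifolds.

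The lower bound adapts the hidden chain of constraints of Woodworth and Srebro \cite{WS}, itself inspired by \cite{AS}. Here the objective is prescribed, so the chain has to be built into the space, and it has to stay hidden from geodesic queries between arbitrary known points. The upper bound rests on the following observation. To each group of data points, attach the average of the positions at which the algorithm has met that group. The error can be bounded in terms of the dispersion of these averages, and a suitable order of visit keeps this dispersion small. Choosing the order so as to balance past information is the idea behind the gradient balancing method of Lu, Guo and De Sa \cite{GraB} for smooth Euclidean problems. We balance positions rather than gradients, which requires neither smoothness nor a linear structure. The geometric tool is the quadruple inequality, whose usefulness for barycenters was shown by Sch\"otz \cite{Schotz} and Escande \cite{Escande}.

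Section \ref{sec:tools} collects the facts on NPC spaces and inductive barycenters that we need. Section \ref{sec:lower} contains the lower bound. Section \ref{sec:upper} describes and analyzes the algorithm, and Section \ref{sec:conclusion} combines the two results and states what remains open.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants, $[N]=\{1,\ldots,N\}$, $s_+=\max(s,0)$, and $\log(1/0)=\infty$.

\section{Variances and inductive barycenters in NPC spaces}\label{sec:tools}

\subsection{Comparison inequalities}

Let $(M,d)$ be an NPC space. For a finitely supported probability measure $\nu$ on $M$, let $F_\nu(z)=\int d(z,v)^2\diff\nu(v)$, let $b_\nu$ be the minimizer of $F_\nu$ and let $\var(\nu)=F_\nu(b_\nu)$. The barycenter and the variance of a finite family of points are those of its empirical measure. By \eqref{eq:npc}, $F_\nu$ is convex along geodesics.

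We use three more standard inequalities, for which we refer to \cite[Sections 2 and 4]{Sturm}. They are the convexity of the distance, Reshetnyak's quadruple inequality and the variance inequality. For all $x,x',y,y',z\in M$ and $t\in[0,1]$,
\begin{gather}
d(\gamma_{x,y}(t),\gamma_{x',y'}(t))\leq(1-t)\,d(x,x')+t\,d(y,y'),\label{eq:convex}\\
d(x,y)^2-d(x,y')^2-d(x',y)^2+d(x',y')^2\leq2\,d(x,x')\,d(y,y'),\label{eq:quad}\\
F_\nu(z)\geq\var(\nu)+d(z,b_\nu)^2.\label{eq:var}
\end{gather}
Inequality \eqref{eq:quad} says that the function $d(\cdot,y)^2-d(\cdot,y')^2$ is $2d(y,y')$-Lipschitz.

\subsection{Weighted inductive barycenters}

\begin{definition}
A \emph{state} is a pair $(y,W)$ made of a position $y\in M$ and a mass $W\geq0$. To \emph{absorb} a point $v$ with mass $w>0$ is to replace $(y,W)$ with
\[
\left(\gamma_{y,v}\Big(\frac w{W+w}\Big),\ W+w\right).
\]
To absorb a probability measure $\nu=\sum_j\alpha_j\delta_{v_j}$, with all $\alpha_j>0$, with mass $w$ is to absorb the points $v_j$ one after the other, in any order, with masses $w\alpha_j$. This takes one query per atom.
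\end{definition}

The next two lemmas are variants of the computations in \cite{Sturm,LP}. We need them in terms of variances rather than diameters, so we include their proofs.

\begin{lemma}\label{lem:absorb}
Let $(y,W)$ be a state, let $w>0$ and let $z\in M$.
\begin{enumerate}[(i)]
\item If $y'$ is the position after absorbing a point $v$ with mass $w$, then
\[
(W+w)\,d(y',z)^2\leq W d(y,z)^2+w\,d(v,z)^2-w\,d(y',v)^2.
\]
\item If $W>0$ and $y'$ is the position after absorbing a measure $\nu$ with mass $w$, then
\[
(W+w)\,d(y',z)^2\leq W d(y,z)^2+wF_\nu(z)-\Big(w-\frac{2w^2}W\Big)_+F_\nu(y).
\]
If $W=0$, the same inequality holds without the last term.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:npc} with $t=w/(W+w)$, multiply by $W+w$, and note that $(1-t)d(y,v)^2\geq(1-t)^2d(y,v)^2=d(y',v)^2$.

For (ii), let $y_j$ be the position just after $v_j$ is absorbed. Summing (i) gives
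\[
(W+w)\,d(y',z)^2\leq Wd(y,z)^2+wF_\nu(z)-w\sum_j\alpha_j\,d(y_j,v_j)^2 .
\]
The last sum is non-negative, which settles the case $W=0$. Suppose that $W>0$, and let $\rho=\sum_j\alpha_jd(y,v_j)$, so that $\rho^2\leq F_\nu(y)$. Since $d(y,\cdot)$ is convex, absorbing $v_j$ increases the product of the mass and the distance to $y$ by at most $w\alpha_jd(y,v_j)$. Hence $d(y,y_j)\leq w\rho/W$ for all $j$. By the triangle inequality, $d(y_j,v_j)^2\geq d(y,v_j)^2-2d(y,v_j)d(y,y_j)$. Therefore,
\[
\sum_j\alpha_j\,d(y_j,v_j)^2\geq F_\nu(y)-\frac{2w}W\rho^2\geq\Big(1-\frac{2w}W\Big)F_\nu(y).\qedhere
\]
\end{proof}

From now on, we set $W_k=k(k+1)/2$. Note that
\begin{equation}\label{eq:weights}
k^2\leq4W_{k-1},\qquad\forall k\geq2.
\end{equation}

\begin{lemma}\label{lem:cyclic}
Let $\nu$ be a known probability measure on at most $P$ labelled points, and let $B\geq1$ be an integer. A point $\hat b$ with $d(\hat b,b_\nu)^2\leq\var(\nu)/B^2$ can be computed deterministically with at most $16B^2P$ queries.
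\end{lemma}

\begin{proof}
Start with mass $0$. For $k=1,\ldots,K$, absorb $\nu$ with mass $k$, and let $r_k$ be the distance from the resulting position to $b_\nu$. Lemma \ref{lem:absorb}(ii), together with \eqref{eq:weights} and the bound $F_\nu\geq\var(\nu)$, gives $r_1^2\leq\var(\nu)$ and $W_kr_k^2\leq W_{k-1}r_{k-1}^2+8\var(\nu)$ for $k\geq2$. Thus $r_K^2\leq16\var(\nu)/(K+1)$, and we take $K=16B^2$.
\end{proof}

\section{A lower bound for the computation of barycenters}\label{sec:lower}

\subsection{A family of NPC spaces}

Fix integers $n\geq32$, $J\geq1$ and $1\leq h\leq n/16$, and set
\[
N=\lceil n/2\rceil,\qquad T=2J,\qquad\Delta=1+\frac{8hJ}n,\qquad\lambda=\frac h{4(n-N)\sqrt\Delta}\leq1 .
\]
Call a sequence $H_1,\ldots,H_{T-1}$ of subsets of $[N]$ \emph{admissible} if each set has $h$ elements and each $i\in[N]$ belongs to at most $\Delta$ of the sets. Given such a sequence, define linear subspaces
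\[
C_i^t=\{\xi\in\R^t:\ \xi_s=\xi_{s+1}\text{ for all }s<t\text{ such that }i\in H_s\},\qquad i\in[N],\ t\in[T].
\]
We regard $\R^t$ as the span of the first $t$ vectors of the canonical basis $e_1,\ldots,e_T$ of $\R^T$.

Let $M_t$ be the space obtained from $\R^t$ by attaching, for each $i\in[N]$, a copy of the Euclidean product $C_i^t\times[0,1]$, where $(\xi,0)$ is identified with $\xi\in\R^t$. We call this copy \emph{page} $i$. A point $(\xi,\tau)$ of a page has \emph{base} $\xi$ and \emph{height} $\tau$. A point of $\R^t$ is its own base and has height $0$. Note that $M_t$ depends only on $H_1,\ldots,H_{t-1}$.

By Reshetnyak's gluing theorem \cite[Theorem II.11.1]{BH}, gluing two NPC spaces along isometric closed convex subsets yields an NPC space, in which both pieces are isometrically embedded. Hence $M_t$ is NPC. By the definition of the glued metric, a map on $M_t$ is $1$-Lipschitz as soon as it is $1$-Lipschitz on $\R^t$ and on each page.

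The data points are
\[
x_i=(0,1)\text{ in page }i\quad(1\leq i\leq N),\qquad\qquad x_i=\lambda e_1\quad(N<i\leq n).
\]
They belong to every $M_t$, and their diameter is $D=2$. The hard instance will be $M=M_T$, and we write $C_i=C_i^T$.

\subsection{Location of the barycenter}

A path from $\R^T$ to a data point $x_i$ with $i\leq N$ must go through $C_i$. This creates a penalty, of first order in the distance to $C_i$, which forces all the coordinates of the barycenter to be equal.

\begin{lemma}\label{lem:bary}
For every admissible sequence, the barycenter of $x_1,\ldots,x_n$ in $M$ is
\[
b^*=\frac h{4nT\sqrt\Delta}\,(1,\ldots,1)\in\R^T .
\]
\end{lemma}

\begin{proof}
Let $y\in M$ have base $\xi$ and height $\tau$. Let $i\in[N]$, and suppose first that $\tau=0$ or that $y$ lies outside page $i$. We bound $d(y,x_i)$ from below with two $1$-Lipschitz maps from $M$ to $\R^T\times\R$, both equal to the identity on page $i$. Elsewhere, they send a point with base $\xi'$ and height $\tau'$ to $(\xi',-\tau')$ and to $(\pi_i\xi',-\dist(\xi',C_i))$ respectively, where $\pi_i$ is the orthogonal projection onto $C_i$. They give
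\[
d(y,x_i)^2\geq|\xi|^2+(1+\tau)^2
\]
and
\[
d(y,x_i)^2\geq|\pi_i\xi|^2+(1+\dist(\xi,C_i))^2=|\xi|^2+1+2\,\dist(\xi,C_i).
\]
Averaging the two bounds, we get $d(y,x_i)^2\geq|\xi|^2+1+\tau+\dist(\xi,C_i)$.

At most one index $i\in[N]$ remains. For that index, $y$ lies in page $i$, so $\dist(\xi,C_i)=0$ and $d(y,x_i)^2\geq|\xi|^2+1-2\tau$. Finally, taking the base is a $1$-Lipschitz map, so $d(y,x_i)\geq|\xi-\lambda e_1|$ for $i>N$. Since $N\geq3$, the terms in $\tau$ have a non-negative sum, and
\begin{equation}\label{eq:Flower}
\sum_{i=1}^nd(y,x_i)^2\geq N+(n-N)\lambda^2+n|\xi|^2-2(n-N)\lambda\,\xi_1+\sum_{i=1}^N\dist(\xi,C_i).
\end{equation}

The subspace $C_i$ is the kernel of the map $\xi\mapsto(\xi_{t+1}-\xi_t)_{t:\,i\in H_t}$, which has operator norm at most $2$ and at most $\Delta$ components. By the Cauchy--Schwarz inequality,
\[
\dist(\xi,C_i)\geq\frac1{2\sqrt\Delta}\sum_{t:\,i\in H_t}|\xi_{t+1}-\xi_t| .
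\]
Let $\bar\xi$ be the mean of the coordinates of $\xi$. Summing over $i$ gives
\[
\sum_{i=1}^N\dist(\xi,C_i)\geq\frac h{2\sqrt\Delta}\sum_{t=1}^{T-1}|\xi_{t+1}-\xi_t|\geq2(n-N)\lambda\,|\xi_1-\bar\xi| .
\]
Since $|\xi|^2\geq T\bar\xi^2$, it follows from \eqref{eq:Flower} that
\[
\sum_{i=1}^nd(y,x_i)^2\geq N+(n-N)\lambda^2+nT\bar\xi^2-2(n-N)\lambda\,\bar\xi .
\]
Equality holds when $y$ is a constant vector of $\R^T$, because such a vector lies in every $C_i$. The right-hand side is minimal at $\bar\xi=(n-N)\lambda/(nT)$, which is the claimed value.
\end{proof}

\subsection{A lower bound on the number of queries}

We now show that the coordinate $t+1$ stays out of reach of an algorithm until it uses a page whose index lies in $H_t$.

\begin{proposition}\label{prop:lower}
Consider a randomized algorithm that never makes more than $J\lfloor n/32\rfloor$ queries. There is an admissible sequence such that, with probability at least $(2/3)^{hJ}$, the output $\hat b$ of the algorithm in $M$ satisfies
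\[
d(\hat b,b^*)\geq\frac{Dh}{16\sqrt{nJ(n+8hJ)}} .
\]
\end{proposition}

\begin{proof}
We draw the sequence at random. Given $H_1,\ldots,H_{t-1}$, call $i\in[N]$ \emph{available} if it belongs to at most $\Delta-1=8hJ/n$ of these sets. Their sizes add up to less than $2hJ$, so at most $n/4$ indices are unavailable, and at least $n/4$ are available. Let $H_t$ be a uniformly random set of $h$ available indices. The resulting sequence is admissible. By averaging, it suffices to prove the stated bound for a deterministic algorithm, with the probability taken over the sequence.

Divide the queries into $J$ consecutive rounds of at most $\lfloor n/32\rfloor$ queries. Say that a query \emph{touches} page $i$ if one of its two points lies in that page at a positive height. Let $I_t\subseteq[N]$ be the set of pages touched during round $t$ when the algorithm is run in the space $M_t$. Then $|I_t|\leq n/16$, and $I_t$ depends only on $H_1,\ldots,H_{t-1}$. Draw the elements of $H_t$ one at a time. Each is uniform among at least $n/4-h\geq3n/16$ indices, so it avoids $I_t$ with conditional probability at least $2/3$. Hence the event
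\[
\mathcal A=\{I_t\cap H_t=\emptyset\text{ for all }t\in[J]\}
\]
has probability at least $(2/3)^{hJ}$.

We claim that on $\mathcal A$, for each $t\in[J]$, the first $t$ rounds are the same in all the spaces $M_{t'}$ with $t\leq t'\leq T$. That is, the queries and the reported distances agree, and the new points have the same bases, heights and pages. We argue by induction, so assume that the first $t-1$ rounds agree in these spaces. Let $Y$ be the NPC space obtained by attaching to $\R^t$ only the pages $C_i^t\times[0,1]$ with $i\in I_t$. For such an $i$, we have $i\notin H_t$, and hence $C_i^t\subseteq C_i^{t'}$. So there is a $1$-Lipschitz inclusion $Y\to M_{t'}$. It has a $1$-Lipschitz left inverse, which sets the coordinates $t+1,\ldots,t'$ of the base to zero and also sets the height to zero in the pages outside $I_t$. The inclusion is therefore isometric. By uniqueness of geodesics, a query on two points of $Y$ has the same answer in every $M_{t'}$. In $M_t$, all the queries of round $t$ are of this kind, by the definition of $I_t$. Taking these queries in order, we see that round $t$ is the same in every $M_{t'}$, which proves the claim.

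Consequently, on $\mathcal A$, the output in $M$ is the same as the output in $M_J$, so its base lies in $\R^J$. By Lemma \ref{lem:bary},
\[
d(\hat b,b^*)\geq\dist(b^*,\R^J)=\frac{h\sqrt J}{8nJ\sqrt\Delta}=\frac h{8\sqrt{nJ(n+8hJ)}},
\]
and we recall that $D=2$.
\end{proof}

Our first main result follows by choosing $J$ and $h$.

\begin{theorem}\label{thm:lower}
Let $c=10^{-5}$. Let $n\geq32$, $\varepsilon\in(0,c]$ and $\delta\in[0,1)$, and assume that $\log(1/\delta)\geq\max(n,1/\varepsilon)$. Then
\[
m^*(n,\varepsilon,\delta)\geq c\,\min\left\{\frac n\varepsilon,\ \left(\frac{n^2\log(1/\delta)}{\varepsilon^2}\right)^{1/3}\right\}.
\]
In particular, $\mdet(n,\varepsilon)\geq cn/\varepsilon$ for all $n\geq32$ and $\varepsilon\in(0,c]$.
\end{theorem}

\begin{proof}
Let $\ell=\log(1/\delta)$, and set
\[
\kappa=\min\left\{\frac1\varepsilon,\Big(\frac\ell{n\varepsilon^2}\Big)^{1/3}\right\},\qquad J=\Big\lfloor\frac\kappa{600}\Big\rfloor,\qquad h=\Big\lfloor\min\Big(\frac n{16},\frac\ell J\Big)\Big\rfloor .
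\]
Since $\kappa\geq\varepsilon^{-2/3}\geq600$, we have $J\geq\max(1,\kappa/1200)$. Since $J\leq1/\varepsilon\leq\ell$, we have $h\geq1$, and hence $h\geq\min(n/32,\ell/(2J))$. In particular, $hJ\geq n/32$, so that $n+8hJ\leq40hJ$. Using $J\leq\kappa/600$, we obtain
\[
\frac h{16\sqrt{nJ(n+8hJ)}}\geq\frac{\sqrt{h/n}}{102\,J}\geq\frac1{102}\min\left\{\frac1{\sqrt{32}\,J},\ \sqrt{\frac\ell{2nJ^3}}\right\}>\varepsilon .
\]
Moreover, $(2/3)^{hJ}>e^{-hJ}\geq\delta$. By Proposition \ref{prop:lower},
\[
m^*(n,\varepsilon,\delta)>J\Big\lfloor\frac n{32}\Big\rfloor\geq\frac{\kappa n}{1200\cdot64}\geq c\kappa n .
\]
The last assertion is the case $\delta=0$.
\end{proof}

\begin{remark}
In a Hilbert space, $n-1$ queries give $b^*$ exactly, so the bound \eqref{eq:BS} can be capped at $n$, whatever $\varepsilon$ and $\delta$ are. Theorem \ref{thm:lower} shows that no cap of order $n$ holds over all NPC spaces. For instance, if $\varepsilon\leq c$ and $n\geq1/\varepsilon$, a failure probability of $e^{-n}$ already costs at least $cn\varepsilon^{-2/3}$ queries.
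\end{remark}

\section{A faster deterministic algorithm in NPC spaces}\label{sec:upper}

In this section, $(M,d)$ is an arbitrary NPC space.

\subsection{Balanced partitions}

Let $v=(v_p)_{p\in[P]}$ be a family of $P=QB$ points, and let $S_1,\ldots,S_Q$ be a partition of $[P]$ into blocks of size $B$. We call
\[
\var(v)-\frac1Q\sum_{u=1}^Q\var\big((v_p)_{p\in S_u}\big)
\]
the \emph{imbalance} of the partition for $v$. It is non-negative, and in a Hilbert space it is the variance of the means of the blocks. We construct a partition with a small imbalance by rounding a fractional one, in the spirit of the method of pessimistic estimators \cite{Raghavan}.

\begin{lemma}\label{lem:partition}
Given a family $v$ of $P=QB$ labelled points, a partition into $Q$ blocks of size $B$ with imbalance at most $9\var(v)/B$ can be computed deterministically with at most $16B^2P^2+BQ^2$ queries.
\end{lemma}

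\begin{proof}
Let $V=\var(v)$ and let $\bar v$ be the barycenter of $v$. For $w\in[0,\infty)^P$, set $\psi(w)=\min_{z\in M}\sum_pw_pd(z,v_p)^2$. We maintain weight vectors $w^1,\ldots,w^Q$, each of total mass $B$, whose sum is $(1,\ldots,1)$. Taking $z=\bar v$ shows that, at all times,
\begin{equation}\label{eq:psi}
\sum_u\psi(w^u)\leq PV .
\end{equation}
Initially, all the weights equal $1/Q$, and \eqref{eq:psi} is an equality.

Split $[P]$ into $B$ batches of size $Q$, and treat the batches one after the other. Let $I$ be the current batch. All its weights still equal $1/Q$. Let $b_u$ be the minimizer in the definition of $\psi(w^u)$. With Lemma \ref{lem:cyclic}, compute points $\hat b_u$ such that
\[
r_u^2:=d(\hat b_u,b_u)^2\leq\psi(w^u)/B^3 ,
\]
and query the $Q^2$ distances $d(\hat b_u,v_p)$ for $u\in[Q]$ and $p\in I$. Among the $Q$ cyclic shifts of a fixed bijection $[Q]\to I$, choose one, $u\mapsto p(u)$, that maximizes $\sum_ud(\hat b_u,v_{p(u)})^2$. In $w^u$, give weight $1$ to $p(u)$ and weight $0$ to the other elements of $I$.

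This update adds to $\sum_pw^u_pd(\cdot,v_p)^2$ the function
\[
g_u=d(\cdot,v_{p(u)})^2-\frac1Q\sum_{q\in I}d(\cdot,v_q)^2 .
\]
The best shift is at least as good as the average shift, so $\sum_ug_u(\hat b_u)\geq0$. By \eqref{eq:quad}, $g_u$ is $2\rho_u$-Lipschitz, where $\rho_u=\frac1Q\sum_{q\in I}d(v_{p(u)},v_q)$. By \eqref{eq:var}, the change in $\psi(w^u)$ is therefore at least
\[
\inf_{z\in M}\big\{B\,d(z,b_u)^2+g_u(z)\big\}\geq g_u(b_u)-\frac{\rho_u^2}B\geq g_u(\hat b_u)-2\rho_ur_u-\frac{\rho_u^2}B\geq g_u(\hat b_u)-\frac{2\rho_u^2}B-Br_u^2 .
\]
Now, $\sum_uBr_u^2\leq PV/B^2$ by \eqref{eq:psi}, and
\[
\sum_u\rho_u^2\leq\frac1Q\sum_{p,q\in I}d(v_p,v_q)^2\leq4\sum_{p\in I}d(v_p,\bar v)^2 .
\]
Over the $B$ batches, $\sum_u\psi(w^u)$ thus decreases by at most $8PV/B+PV/B$. In the end, the vectors $w^u$ are the indicators of the blocks $S_u$ of a partition, and $\psi(w^u)=B\var((v_p)_{p\in S_u})$. Dividing by $P$ gives the bound on the imbalance. We have used Lemma \ref{lem:cyclic} exactly $P$ times, and we have made $BQ^2$ further queries.
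\end{proof}

\subsection{A variance inequality for balanced partitions}

Suppose that each point of a family moves toward a target, and that the target depends only on the block of the point. The triangle inequality bounds the new standard deviation by the sum of two standard deviations. The next lemma shows that, for a balanced partition, it is essentially the variances that add up, as they would under independence. The targets are arbitrary and may be chosen after the partition. This matters, because in the algorithm they depend on the partition in a way that we do not control.

\begin{lemma}\label{lem:tensor}
Let $z=(z_p)_{p\in[P]}$ be a family of points, and let $a\in M$ and $\theta\in[0,1]$. Set $\tilde z_p=\gamma_{z_p,a}(\theta)$. Let $S_1,\ldots,S_Q$ be a partition of $[P]$ into blocks of equal size, with imbalance $\eta^2$ for $\tilde z$. Let $y_1,\ldots,y_Q\in M$, and set
\[
z_p'=\gamma_{z_p,y_u}(\theta)\quad(p\in S_u),\qquad\qquad s^2=\frac1Q\sum_{u=1}^Qd(y_u,a)^2 .
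\]
Then $\var(\tilde z)\leq(1-\theta)^2\var(z)$ and
\[
\var(z')\leq(1-\theta)^2\var(z)+(\theta s+\eta)^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar z$ be the barycenter of $z$. By \eqref{eq:convex}, $d(\gamma_{\bar z,a}(\theta),\tilde z_p)\leq(1-\theta)d(\bar z,z_p)$, which proves the first assertion.

Let $\tilde b$ be the barycenter of $\tilde z$. For $u\in[Q]$, let $G_u=|S_u|^{-1}\sum_{p\in S_u}d(\cdot,\tilde z_p)^2$, let $b_u$ be its minimizer, and define $\eta_u\geq0$ by $\eta_u^2=G_u(\tilde b)-G_u(b_u)$. Then $\frac1Q\sum_u\eta_u^2=\eta^2$, and $d(\tilde b,b_u)\leq\eta_u$ by \eqref{eq:var}.

Set $s_u=d(y_u,a)$ and $o_u=\gamma_{\bar z,y_u}(\theta)$. For $p\in S_u$, \eqref{eq:convex} gives
\[
d(z_p',\tilde z_p)\leq\theta s_u\qquad\text{and}\qquad d(o_u,z_p')\leq(1-\theta)\,d(\bar z,z_p).
\]
Applying \eqref{eq:quad} with $(x,x',y,y')=(\tilde b,o_u,z_p',\tilde z_p)$, we deduce that
\[
d(\tilde b,z_p')^2-(1-\theta)^2d(\bar z,z_p)^2\leq d(\tilde b,\tilde z_p)^2-d(o_u,\tilde z_p)^2+2\theta s_u\,d(\tilde b,o_u).
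\]
Let $r=d(b_u,o_u)$. By \eqref{eq:var}, the mean of the right-hand side over $p\in S_u$ satisfies
\[
G_u(\tilde b)-G_u(o_u)+2\theta s_u\,d(\tilde b,o_u)\leq\eta_u^2-r^2+2\theta s_u(\eta_u+r)\leq(\theta s_u+\eta_u)^2 .
\]
We conclude by averaging over $u$, since $\var(z')\leq\frac1P\sum_pd(\tilde b,z_p')^2$ and, by Minkowski's inequality, $\frac1Q\sum_u(\theta s_u+\eta_u)^2\leq(\theta s+\eta)^2$.
\end{proof}

\subsection{The algorithm and its error}

Let $x_1,\ldots,x_n\in M$, with empirical measure $\mu$, and set
\[
Q=\max(16,\lceil n^{1/6}\rceil),\qquad B=18Q,\qquad P=QB,\qquad\omega_k=k-\frac{16}Q\geq1\quad(k\geq2).
\]
We first split the data into $P$ groups of equal mass. Let $\mu_p$ be the probability measure that gives to $x_i$ a weight equal to $P$ times the length of $[\frac{i-1}n,\frac in]\cap[\frac{p-1}P,\frac pP]$. Then $\mu=\frac1P\sum_p\mu_p$, and the measures $\mu_p$ have at most $n+P$ atoms in total.

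The first pass absorbs $\mu$ with mass $1$, starting from mass $0$. Its result $a_1$ is the inductive barycenter of the data. The passes $k=2,3,\ldots$ are divided into \emph{phases} of $Q$ consecutive passes. Besides the current estimate, the algorithm stores one point $z_p$ for each group, and a number $\Omega$. At the start of each phase, $\Omega$ is set to $0$ and every $z_p$ is set to the current estimate. Pass $k\geq2$ computes $a_k$ from $a_{k-1}$ as follows.
\begin{enumerate}
\item Set $\theta=\omega_k/(\Omega+\omega_k)$ and compute $\tilde z_p=\gamma_{z_p,a_{k-1}}(\theta)$ for all $p$. Apply Lemma \ref{lem:partition} to $\tilde z$ to obtain blocks $S_1,\ldots,S_Q$.
\item Start from the state $(a_{k-1},W_{k-1}/2)$. For $u=1,\ldots,Q$:
\begin{itemize}
\item absorb the point $a_{k-1}$ with mass $W_{k-1}/(2Q)$, and call $y_u$ the resulting position;
\item absorb the measure $\frac1B\sum_{p\in S_u}\mu_p$ with mass $k/Q$.
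\end{itemize}
The final mass is $W_{k-1}+k=W_k$. Call $a_k$ the final position.
\item For each $u$ and each $p\in S_u$, replace $z_p$ with $\gamma_{z_p,y_u}(\theta)$. Replace $\Omega$ with $\Omega+\omega_k$.
\end{enumerate}
Thus $z_p$ is a weighted inductive barycenter of the positions at which the blocks containing group $p$ were met during the current phase. The points $z_p$ affect the estimates only through the choice of the blocks. We can now state our second main result.

\begin{theorem}\label{thm:upper}
Let $(M,d)$ be an NPC space, and let $x_1,\ldots,x_n\in M$ have barycenter $b^*$ and variance $\sigma^2$. Each pass of the above deterministic algorithm makes at most $Cn$ queries, where $C$ is a universal constant, and for all $K\geq1$,
\[
d(a_K,b^*)\leq12\,\sigma\left(\frac1K+\frac1{n^{1/12}\sqrt K}\right).
\]
\end{theorem}

\begin{proof}
Step 2 makes at most $n+P+Q$ queries. Steps 1 and 3 make at most $2P+16B^2P^2+BQ^2$ queries. Since $BP=324\,Q^3$ and $Q^6\lesssim n$, the total is $O(n)$.

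Let $E_k=W_k\,d(a_k,b^*)^2$. By Lemma \ref{lem:absorb}(ii), $E_1\leq\sigma^2$. We will show that $E_k$ increases by at most $60\sigma^2$ over a phase, or over any initial part of a phase.

\medskip\noindent\emph{One pass.} With the blocks $S_u$ and the points $y_u$ of pass $k\geq2$, set
\[
s_k^2=\frac1Q\sum_{u=1}^Qd(y_u,a_{k-1})^2,\qquad A_k=\frac1P\sum_{u=1}^Q\sum_{p\in S_u}F_{\mu_p}(y_u).
\]
In step 2, each block is absorbed with mass $w=k/Q$ into a state of mass $W\geq W_{k-1}/2$. By \eqref{eq:weights},
\[
w-\frac{2w^2}W\geq\frac1Q\Big(k-\frac{4k^2}{QW_{k-1}}\Big)\geq\frac{\omega_k}Q .
\]
We apply Lemma \ref{lem:absorb} at the point $b^*$, using (i) for each absorption of $a_{k-1}$ and (ii) for each block, and we add up the $2Q$ inequalities. Since $\frac1P\sum_pF_{\mu_p}(b^*)=\sigma^2$, we get
\[
E_k\leq E_{k-1}+k\sigma^2-\frac{W_{k-1}}2s_k^2-\omega_kA_k .
\]
As $W_{k-1}/2\geq\omega_k^2/8$ by \eqref{eq:weights}, this yields
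\begin{equation}\label{eq:onepass}
E_k-E_{k-1}\leq\frac{16}Q\sigma^2-\frac18\omega_k^2s_k^2+\omega_k(\sigma^2-A_k).
\end{equation}

From now on, fix a non-empty initial part of a phase. Sums over $k$ range over its passes, of which there are at most $Q$. Set $\Sigma=\sum_k\omega_k^2s_k^2$.

\medskip\noindent\emph{Dispersion of the stored points.} Let $U=\Omega^2\var(z)$, which is $0$ at the start of the phase. Consider pass $k$, and mark with a prime the values after this pass. By Lemma \ref{lem:partition} and the first assertion of Lemma \ref{lem:tensor}, the imbalance in step 1 satisfies $\eta^2\leq\frac9B(1-\theta)^2\var(z)$. Since $B=18Q$, the second assertion gives
\[
\var(z')\leq(1-\theta)^2\var(z)+2\eta^2+2\theta^2s_k^2\leq\Big(1+\frac1Q\Big)(1-\theta)^2\var(z)+2\theta^2s_k^2 .
\]
We have $\Omega'(1-\theta)=\Omega$ and $\Omega'\theta=\omega_k$, so $U'\leq(1+1/Q)U+2\omega_k^2s_k^2$. Let $\Omega$ and $z$ now denote the values after the last of our passes. Since $(1+1/Q)^Q\leq e$, we obtain
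\begin{equation}\label{eq:dispersion}
\Omega^2\var(z)\leq2e\,\Sigma .
\end{equation}

\medskip\noindent\emph{Summing over the phase.} We have $\Omega=\sum_k\omega_k$. By step 3 and the convexity of each $F_{\mu_p}$,
\[
\sum_k\omega_kA_k\geq\Omega A,\qquad\text{where }A=\frac1P\sum_pF_{\mu_p}(z_p).
\]
Let $\bar z$ be the barycenter of $z$. The triangle inequality and Minkowski's inequality give
\[
\sigma\leq F_\mu(\bar z)^{1/2}\leq A^{1/2}+\var(z)^{1/2},
\]
so that $A\geq\sigma^2-2\sigma\var(z)^{1/2}$. Together with \eqref{eq:dispersion}, this shows that
\[
\sum_k\omega_k(\sigma^2-A_k)\leq2\sigma\,\Omega\var(z)^{1/2}\leq2\sigma\sqrt{2e\Sigma}.
\]
We now sum \eqref{eq:onepass} and maximize over $\Sigma\geq0$:
\[
\sum_k(E_k-E_{k-1})\leq16\sigma^2-\frac\Sigma8+2\sigma\sqrt{2e\Sigma}\leq16(1+e)\sigma^2\leq60\sigma^2 .
\]

The passes $2,\ldots,K$ meet $\lceil(K-1)/Q\rceil$ phases. Hence $E_K\leq\sigma^2(1+60\lceil(K-1)/Q\rceil)\leq61\sigma^2(1+K/Q)$, and
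\[
d(a_K,b^*)^2\leq122\,\sigma^2\Big(\frac1{K^2}+\frac1{KQ}\Big).
\]
The theorem follows, since $Q\geq n^{1/6}$.
\end{proof}

The constant $C$ given by this proof is very large. The theorem identifies an order of magnitude, and we make no claim about practical performance.

\begin{remark}
For very large $n$, the order of visit can be fixed in advance. Let $K\geq16$ and $n\geq K^K$. Take instead $Q=K$ and $P=Q^{K-1}$, so that $B=P/Q$, and index the groups by words $p=(p_2,\ldots,p_K)\in[Q]^{K-1}$. In pass $k$, use the blocks $S_u=\{p:p_k=u\}$. At that time, $\tilde z_p$ depends only on $p_2,\ldots,p_{k-1}$. So the family $\tilde z$ has the same empirical measure on every block, and the imbalance is zero. There is a single phase, and the proof above gives $d(a_K,b^*)\leq12\sigma/K$. The points $z_p$ are now needed only in the analysis. Hence one predetermined sequence of at most $3nK$ geodesic steps, which never looks at a distance, achieves this bound in every NPC space.
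\end{remark}

\section{The complexity for large collections of points}\label{sec:conclusion}

Combining Theorems \ref{thm:lower} and \ref{thm:upper} gives the result announced in the introduction.

\begin{corollary}\label{cor:main}
For all $n\geq1$ and $\varepsilon\in(0,1)$,
\[
\mdet(n,\varepsilon)\lesssim\frac n\varepsilon+\frac{n^{5/6}}{\varepsilon^2}.
\]
If $\varepsilon\leq10^{-5}$ and $n\geq\varepsilon^{-6}$, then for all $\delta\in[0,e^{-n/\varepsilon}]$,
\[
m^*(n,\varepsilon,\delta)\asymp\mdet(n,\varepsilon)\asymp\frac n\varepsilon .
\]
Both statements remain true if the required accuracy is $\varepsilon\sigma$ instead of $\varepsilon D$.
\end{corollary}

\begin{proof}
With $K=\lceil24/\varepsilon+576/(n^{1/6}\varepsilon^2)\rceil$, Theorem \ref{thm:upper} gives $d(a_K,b^*)\leq\varepsilon\sigma\leq\varepsilon D$ after at most $CnK$ queries. This proves the upper bound for both notions of accuracy. If $n\geq\varepsilon^{-6}$, then $n^{5/6}/\varepsilon^2\leq n/\varepsilon$. If moreover $\varepsilon\leq10^{-5}$ and $\log(1/\delta)\geq n/\varepsilon$, then Theorem \ref{thm:lower} applies, and the minimum in it equals $n/\varepsilon$. This lower bound also holds for the more demanding accuracy $\varepsilon\sigma$.
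\end{proof}

Corollary \ref{cor:main} does not determine the complexity in two regimes. The first is $n<\varepsilon^{-6}$. This threshold reflects the cost of Lemma \ref{lem:partition}, and we have no reason to believe that it is optimal. The second is $n\varepsilon^2\ll\log(1/\delta)\ll n/\varepsilon$, where the algorithm behind \eqref{eq:BS} draws more than $n$ samples but Theorem \ref{thm:lower} does not yet reach $n/\varepsilon$.

\begin{openquestion}
Is it true that $\mdet(n,\varepsilon)\lesssim n/\varepsilon+1/\varepsilon^2$ for all $n$? For $n$ large, is the cube root in Theorem \ref{thm:lower} sharp when $n\leq\log(1/\delta)\leq n/\varepsilon$?
\end{openquestion}

\begin{thebibliography}{99}

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Bacak} M.~Ba\v{c}\'ak. Computing medians and means in Hadamard spaces. \emph{SIAM Journal on Optimization}, 24, 2014.

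\bibitem{BBS} Y.~Boukhateb, V.-E.~Brunel and A.~J.~Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.

\bibitem{BH} M.~R.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{BS23} V.-E.~Brunel and J.~Serres. Concentration of empirical barycenters in metric spaces. arXiv:2303.01144, 2023.

\bibitem{BS25} V.-E.~Brunel and J.~Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

\bibitem{CEG} R.~Canetti, G.~Even and O.~Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Information Processing Letters}, 53, 1995.

\bibitem{CB} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.

\bibitem{Escande} P.~Escande. On the concentration of the minimizers of empirical risks. \emph{Journal of Machine Learning Research}, 25, 2024.

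\bibitem{GLLN} A.~Goodwin, A.~S.~Lewis, G.~L\'opez-Acedo and A.~Nicolae. Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces. arXiv:2412.06730, 2024.

\bibitem{HM} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Holbrook} J.~Holbrook. No dice: a deterministic approach to the Cartan centroid. \emph{Journal of the Ramanujan Mathematical Society}, 27, 2012.

\bibitem{LP} Y.~Lim and M.~P\'alfia. Weighted deterministic walks for the least squares mean on Hadamard spaces. \emph{Bulletin of the London Mathematical Society}, 46, 2014.

\bibitem{GraB} Y.~Lu, W.~Guo and C.~De~Sa. GraB: finding provably better data permutations than random reshuffling. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{OP} S.~Ohta and M.~P\'alfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. \emph{Calculus of Variations and Partial Differential Equations}, 54, 2015.

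\bibitem{Raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{Journal of Computer and System Sciences}, 37, 1988.

\bibitem{Schotz} C.~Sch\"otz. Convergence rates for the generalized Fr\'echet mean via the quadruple inequality. \emph{Electronic Journal of Statistics}, 13, 2019.

\bibitem{Sturm} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. In \emph{Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces}, Contemporary Mathematics 338. American Mathematical Society, 2003.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{ZS} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{Conference on Learning Theory}, 2016.

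\end{thebibliography}

\end{document}
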